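\documentclass[twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\NS}{\mathbf{NS}}
\newcommand{\PPTp}{\mathbf{PPTp}}

\begin{document}

\title{On the fidelity of PPT-preserving and non-signalling codes: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Leung and Matthews which determines, for a finite-dimensional channel and a code size $K\geq2$, the input states and channel fidelities of codes that are non-signalling, PPT-preserving, or both. In one direction, we show that the inequalities of their semidefinite program are the images under one linear map of four inequalities obeyed by the maximally entangled state. In the other, we write down the encoder and the decoder: the receiver makes one binary measurement, and either keeps the message or scrambles it. The proof needs no group average, no description of invariant operators, and no structure theorem for semicausal operations. The only result it takes from the literature is Choi's criterion for complete positivity.
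\end{abstract}

\maketitle

\section{Introduction}

How well can a $K$-dimensional quantum system be sent through one use of a noisy channel? The optimisation over encoders and decoders is hard in general, but it can become tractable when the class of codes is enlarged. Rains \cite{Rains} used this idea for entanglement distillation, and Matthews \cite{Matthews} used it for classical channel coding. Leung and Matthews \cite{LM} brought it to quantum channel coding. Their main theorem describes the codes which are non-signalling, preserve the positivity of the partial transpose (PPT), or do both, by a few linear conditions on an input state $\rho$ and one operator $\Lambda$. The best fidelity in each class is therefore the value of a semidefinite program (SDP), and several later converse bounds start from this fact \cite{WFD}.

The proof in \cite{LM} has four stages. Codes are identified with the bipartite operations that do not signal from receiver to sender, by the theorem of Eggeling, Schlingemann and Werner \cite{ESW}. The operation is averaged over the unitary group, and this `twirl' is shown to respect the fidelity and each class of codes. The known form of $U\ox\bar U$-invariant operators then leaves two operator variables. Finally, the constraints are rewritten in these variables and one of them is eliminated. Twirling is also the route taken in later derivations of related programs \cite{WXD,HSW,HLRS}.

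In this paper we prove the whole theorem without these stages. We read $\Lambda$ off the code as it stands, and we build a code from $\Lambda$ by hand.

The ingredients have precedents. Renes \cite[Prop.~1]{Renes} obtained $0\leq\Lambda\leq\rho\ox\one$ without twirling, by pulling the maximally entangled state back through a code; see also \cite{TBR} and, for classical data, \cite{MW}. Those works prove converse bounds, rather than the exact characterisation considered here. The realisation of a measurement on channels by a purified input is due to Ziman \cite{Ziman} and to Chiribella, D'Ariano and Perinotti \cite{CDP}. Testing a channel and then applying one of two fixed channels is a known device in resource theories \cite{RT,CC}, and is the analogue of the measure-and-prepare operations of \cite{Rains}. The closest work is that of Regula and Takagi \cite{RT}, whose general framework recovers the optimal non-signalling fidelity of \cite{LM}. Their PPT codes, however, are defined by the weaker requirement that PPT channels be sent to PPT channels, and they lead to a different optimisation. Lastly, the bipartite operation of our code is the twirled one found in \cite{LM}, and the closing check of its partial transpose is a shortened form of the one in \cite{Rains,LM}. Our contribution is to assemble these ideas into a single elementary proof which covers both directions and all three classes.

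The paper is arranged as follows. Section~\ref{prelims} fixes notation. Section~\ref{codes} defines the codes and derives the facts about their Choi matrices that we need, so that nothing is imported from \cite{LM}. Section~\ref{SDPs} gives the two constructions, the theorem and its proof.

\section{Preliminaries}\label{prelims}

All systems are finite dimensional and have a fixed basis, in which transposes are taken. Operators are padded with identities where necessary. An \emph{operation} is a completely positive, trace preserving map. The \emph{Choi matrix} of a linear map $\mc L$ is written with the same letter in ordinary type:
\[
 L=\sum_{i,j}\mc L(\ketbra ij)\ox\ketbra ij,
 \qquad
 \mc L(X)=\Tr_{\mathrm{in}}[LX^\T].
\]
The map is completely positive if and only if $L\geq0$ \cite{Choi}, and it preserves the trace if and only if $\Tr_{\mathrm{out}}L=\one$. For operators $X\geq0$ on $P$ and $Y\geq0$ on $PP'$ we have
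\begin{equation}\label{pos}
 \Tr_P[XY]=\Tr_P[X^{1/2}YX^{1/2}]\geq0 .
\end{equation}

Alice's message system is $A$ and Bob's estimate of it is $B'$, both of dimension $K$. The noisy channel $\mc N$ takes Alice's system $A'$ to Bob's system $B$. We write $X^\Gamma$ for the transpose of $X$ on whichever of $B$ and $B'$ it acts on. On $B'A$, let
\[
 \phi=\frac1K\sum_{i,j}\ketbra{ii}{jj},
 \qquad
 W=K\phi^\Gamma .
\]
Then $\phi$ is a rank-one projector with marginals $\one/K$, and $K\phi$ is the Choi matrix of the identity from $A$ to $B'$. The operator $W$ is the swap, so it is Hermitian and $W^2=\one$.

\section{Classes of codes}\label{codes}

We use the definitions of \cite{LM}. A \emph{forward-assisted code} of size $K$ consists of three operations: an encoder $\mc E$ from $A$ to $A'Q$, a side channel $\mc F$ from $Q$ to $R$, and a decoder $\mc D$ from $RB$ to $B'$. With the channel in place, the code implements $\mc M=\mc D\mc F\mc N\mc E$ from $A$ to $B'$. Its \emph{channel fidelity} and \emph{average channel input} are
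\[
 f_c=K^{-1}\Tr[\phi M],
 \qquad
 \rho=\Tr_Q\mc E(\one/K).
\]
With the channel removed, the code is a bipartite operation $\mc Z=\mc D\mc F\mc E$ from $AB$ to $A'B'$. Its Choi matrix satisfies
\begin{align}
 \Tr_{B'A}Z&=K\rho\ox\one_B,\label{marg}\\
 M&=\Tr_{A'B}[ZN^\T].\label{link}
\end{align}
Indeed, the left side of (\ref{marg}) is the Choi matrix of $Y\mapsto\Tr_{B'}\mc Z(\one_A\ox Y)$, and this map is $Y\mapsto K\rho\Tr Y$ because $\mc F$ and $\mc D$ preserve the trace. Both sides of (\ref{link}) are linear in $\mc N$, so it is enough to take $\mc N(X)=\beta\Tr[\alpha X]$ for arbitrary operators $\alpha$ and $\beta$. Then $N^\T=\alpha_{A'}\ox\beta_B^\T$ and $\mc M(X)=\Tr_{A'}[\alpha\,\mc Z(X\ox\beta)]$, which is (\ref{link}).

The code is \emph{non-signalling} ($\NS$) if $\Tr_{A'}\circ\,\mc Z=\mc Y\circ\Tr_A$ for some operation $\mc Y$ from $B$ to $B'$. In Choi matrices, this says
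\begin{equation}\label{NSdef}
 \Tr_{A'}Z=\one_A\ox Y_{B'B}.
\end{equation}

The code is \emph{PPT-preserving} ($\PPTp$) if $\mc Z$ takes states which are PPT across the Alice/Bob cut to PPT states, even when each party holds a further reference system. As Rains showed \cite{Rains}, this is the condition
\begin{equation}\label{PPTdef}
 Z^\Gamma\geq0 .
\end{equation}
For necessity, let each party's input be maximally entangled with their own reference; the input is a product across the cut, and the output is proportional to $Z$. For sufficiency, note that $Z^\Gamma$ is the Choi matrix of $X\mapsto\mc Z(X^\Gamma)^\Gamma$. Under (\ref{PPTdef}) this map is completely positive, and it takes the partial transpose of the input to that of the output.

We write $F^\Omega(\mc N,K)$ for the largest channel fidelity of a code of size $K$ in the class $\Omega$.

\section{Semidefinite programs without twirling}\label{SDPs}

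We first attach an operator to each code. For $X$ on $B'A$, define an operator on $A'B$ by
\begin{equation}\label{bracket}
 \langle X\rangle=K^{-1}\Tr_{B'A}[XZ].
\end{equation}
Equations (\ref{marg}) and (\ref{link}) give
\begin{equation}\label{values}
 \langle\one\rangle=\rho\ox\one,
 \qquad
 f_c=\Tr[N^\T\langle\phi\rangle].
\end{equation}

Next, for $K\geq2$, we attach a code to each state $\rho$ on $A'$ and operator $\Lambda$ on $A'B$ with $0\leq\Lambda\leq\rho\ox\one$. Put $T=\rho^{-1/2}\Lambda\rho^{-1/2}$, with the inverse taken on the support. The bounds on $\Lambda$ force it to vanish on the kernel of $\rho\ox\one$, so $\sqrt\rho\,T\sqrt\rho=\Lambda$, and they give $0\leq T\leq\one$. Put also
\[
 G=\frac{K(\one-\phi)}{K^2-1}.
\]
Since $G\geq0$ and $\Tr_{B'}G=\one$, this is the Choi matrix of an operation $\mc G$ from $A$ to $B'$. The \emph{test code} of $(\rho,\Lambda)$ is the following.
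\begin{itemize}
\item Alice prepares $\ket\psi=\sum_i\sqrt\rho\,\ket i_{A'}\ket i_C$, where $C$ is a copy of $A'$. She puts $A'$ into the channel, and sends $C$ and the message $A$ through a noiseless side channel.
\item Bob measures $CB$ with the POVM $\{T^\T,\one-T^\T\}$. On the first outcome he outputs the message unchanged. On the second he applies $\mc G$ to it.
\end{itemize}
The average channel input is $\rho$. The first outcome acts from $B$ to $A'$ as $Y\mapsto\Tr_{CB}[T^\T(\ketbra\psi\psi\ox Y)]$, whose Choi matrix is
\[
 \sum_{i,j,k,l}\bra{jl}T^\T\ket{ik}\,
 \sqrt\rho\,\ketbra ij\sqrt\rho\ox\ketbra kl
 =\sqrt\rho\,T\sqrt\rho=\Lambda .
\]
With $\one-T$ in place of $T$, the second outcome gives $\rho\ox\one-\Lambda$. Hence the test code has
\begin{equation}\label{Z}
 Z=K\phi\ox\Lambda+G\ox(\rho\ox\one-\Lambda).
\end{equation}

These two constructions yield Theorem~3 and Corollary~4 of \cite{LM}.

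\begin{theorem}[Leung and Matthews]\label{main}
Let $\mc N$ be an operation from $A'$ to $B$, let $\rho$ be a state on $A'$, and let $K\geq2$. Choose one or both of the properties $\NS$ and $\PPTp$. A forward-assisted code of size $K$ with the chosen properties, average channel input $\rho$ and channel fidelity $f_c$ exists if and only if some operator $\Lambda$ on $A'B$ satisfies
\begin{gather}
 f_c=\Tr[N^\T\Lambda],\label{fid}\\
 0\leq\Lambda\leq\rho\ox\one,\label{box}
\end{gather}
together with the chosen ones among
\begin{align}
 \NS:&\quad\Tr_{A'}\Lambda=\one_B/K^2,\label{NS}\\
 \PPTp:&\quad-\rho\ox\one/K\leq\Lambda^\Gamma\leq\rho\ox\one/K.\label{PPT}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
For $K\geq2$ and $\Omega$ equal to $\NS$, $\PPTp$ or $\NS\cap\PPTp$, the fidelity $F^\Omega(\mc N,K)$ is the maximum of $\Tr[N^\T\Lambda]$ over states $\rho$ and operators $\Lambda$ obeying (\ref{box}) and, respectively, (\ref{NS}), (\ref{PPT}) or both. Each of these problems is an SDP.
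\end{corollary}

\begin{proof}
\emph{Only if.} Given a code, take $\Lambda=\langle\phi\rangle$. Then (\ref{fid}) holds by (\ref{values}). By (\ref{pos}), $X\geq0$ implies $\langle X\rangle\geq0$. The choices $X=\phi$ and $X=\one-\phi$ give (\ref{box}).

Transposing $B'$ in both factors does not change the trace over $B'A$, so $\langle X\rangle^\Gamma=K^{-1}\Tr_{B'A}[X^\Gamma Z^\Gamma]$. For a PPT-preserving code, (\ref{pos}) therefore shows that $X^\Gamma\geq0$ implies $\langle X\rangle^\Gamma\geq0$. The choices $X=\one\pm K\phi$, for which $X^\Gamma=\one\pm W\geq0$, give (\ref{PPT}).

For a non-signalling code, (\ref{NSdef}) and $\Tr_A\phi=\one/K$ give $\Tr_{A'}\Lambda=K^{-2}\Tr_{B'}Y=\one_B/K^2$, which is (\ref{NS}).

\emph{If.} Given $\Lambda$, take the test code of $(\rho,\Lambda)$. Since $\phi G=0$, equation (\ref{Z}) gives $\langle\phi\rangle=\Lambda$. By (\ref{values}), the code has the fidelity (\ref{fid}).

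If (\ref{NS}) holds, then
\[
 \Tr_{A'}Z=\Big(\frac{\phi}{K}+\frac{\one-\phi}{K}\Big)\ox\one_B
 =\one_A\ox\frac{\one_{B'B}}K .
\]
This is (\ref{NSdef}), with $\mc Y$ the completely depolarising operation.

Finally, $(K\phi)^\Gamma=W$ and $G^\Gamma=(K\one-W)/(K^2-1)$. On the eigenspace $W=\pm1$ these are the scalars $\pm1$ and $1/(K\pm1)$, so there $Z^\Gamma$ acts as
\[
 \pm\Lambda^\Gamma+\frac{\rho\ox\one-\Lambda^\Gamma}{K\pm1}
 =\frac{\rho\ox\one\pm K\Lambda^\Gamma}{K\pm1}.
\]
If (\ref{PPT}) holds, both operators are positive semidefinite, and the code is PPT-preserving. This proves the theorem.

The corollary follows by maximising over $(\rho,\Lambda)$. The constraints are linear equations and linear matrix inequalities in this pair. They define a compact set, which contains $(\rho,\rho\ox\one/K^2)$ for every state $\rho$.
\end{proof}

The assumption $K\geq2$ is implicit in \cite{LM}, where the formula for the twirl divides by $K^2-1$, and it costs nothing. When $K=1$, every code has $f_c=1$, and the code which prepares $\rho$ and discards $B$ lies in both classes. Conditions (\ref{box}) and (\ref{NS}) then force $\Lambda=\rho\ox\one$, so the statements involving $\NS$ remain true. The statement for $\PPTp$ alone is false at $K=1$, because $\Lambda=0$ is feasible. The corollary holds at $K=1$ in all three cases, the maximum being $1$ at $\Lambda=\rho\ox\one$.

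\section{Conclusion}

We have proved the characterisation of non-signalling and PPT-preserving codes in \cite{LM} directly from the definitions. The argument shows where each constraint comes from. The two bounds in (\ref{box}) are the inequalities $0\leq\phi\leq\one$, the two in (\ref{PPT}) are $-\one/K\leq\phi^\Gamma\leq\one/K$, and (\ref{NS}) comes from the marginal of $\phi$.

It also turns any feasible point of the SDP into an explicit encoder and decoder, with a side channel of dimension $K\dim A'$. That side channel is noiseless even when the code as a whole is PPT-preserving. The construction therefore leaves open the question, raised in \cite{LM}, of when the same fidelity can be reached with a PPT side channel.

\begin{thebibliography}{99}

\bibitem{Rains} E.~M. Rains, \emph{A semidefinite program for distillable entanglement}, IEEE Trans. Inf. Theory \textbf{47}, 2921 (2001).

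\bibitem{Matthews} W.~Matthews, \emph{A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via non-signalling codes}, arXiv:1109.5417.

\bibitem{LM} D.~Leung and W.~Matthews, \emph{On the power of PPT-preserving and non-signalling codes}, arXiv:1406.7142.

\bibitem{WFD} X.~Wang, K.~Fang and R.~Duan, \emph{Semidefinite programming converse bounds for quantum communication}, arXiv:1709.00200.

\bibitem{ESW} T.~Eggeling, D.~Schlingemann and R.~F. Werner, \emph{Semicausal operations are semilocalizable}, Europhys. Lett. \textbf{57}, 782 (2002).

\bibitem{WXD} X.~Wang, W.~Xie and R.~Duan, \emph{Semidefinite programming strong converse bounds for classical capacity}, arXiv:1610.06381.

\bibitem{HSW} T.~Holdsworth, V.~Singh and M.~M. Wilde, \emph{Quantifying the performance of approximate teleportation and quantum error correction via symmetric two-PPT-extendibility}, arXiv:2207.06931.

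\bibitem{HLRS} P.~Hayden, D.~Leung, H.~Rall and F.~Salek, \emph{Efficiently computable limits on EPR pair generation in quantum broadcast channels}, arXiv:2505.07218.

\bibitem{Renes} J.~M. Renes, \emph{A minimax converse for quantum channel coding}, arXiv:1504.05376.

\bibitem{TBR} M.~Tomamichel, M.~Berta and J.~M. Renes, \emph{Quantum coding with finite resources}, arXiv:1504.04617.

\bibitem{MW} W.~Matthews and S.~Wehner, \emph{Finite blocklength converse bounds for quantum channels}, arXiv:1210.4722.

\bibitem{Ziman} M.~Ziman, \emph{Process POVM: A mathematical framework for the description of process tomography experiments}, arXiv:0802.3862.

\bibitem{CDP} G.~Chiribella, G.~M. D'Ariano and P.~Perinotti, \emph{Theoretical framework for quantum networks}, arXiv:0904.4483.

\bibitem{RT} B.~Regula and R.~Takagi, \emph{One-shot manipulation of dynamical quantum resources}, arXiv:2012.02215.

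\bibitem{CC} X.~Chen and E.~Chitambar, \emph{Universal improvement of channel fidelity via entanglement assistance}, arXiv:2610.05669.

\bibitem{Choi} M.-D. Choi, \emph{Completely positive linear maps on complex matrices}, Linear Algebra Appl. \textbf{10}, 285 (1975).

\end{thebibliography}

\end{document}
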